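# A short convergence proof for the augmented subgradient method in nonsmooth DC optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** The augmented subgradient method of Bagirov, Hoseini Monjezi and Taheri is designed for minimizing a difference of two finite convex (DC) functions. A short elementary proof of its convergence theorem is given: if the initial level set is bounded, the stopping tolerance is zero and the initial radius is at most one, then the method generates infinitely many approximate critical points, and their accumulation points are critical. The proof needs no contraction estimate, no ε-subdifferentials and no semicontinuity theorem. The bound on the radius is used in the original proof but is missing from the original statement, and an example shows that it cannot be relaxed. Under the same assumptions, every accumulation point of the whole sequence of iterates is also shown to be critical.

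**Keywords** Nonsmooth optimization · DC optimization · Augmented subgradients · Global convergence

**Mathematics Subject Classification** 90C26 · 49J52 · 65K05

## 1 Introduction

Let $f_1,f_2:\mathbb R^n\to\mathbb R$ be convex, possibly nonsmooth, functions. This note concerns the problem

$$
\begin{cases}\text{minimize} & f(x)=f_1(x)-f_2(x)\\ \text{subject to} & x\in\mathbb R^n.\end{cases}\tag{1}
$$

Many local methods for Problem (1) linearize $f_2$ at the current point to obtain a convex majorant of $f$. The DC algorithm (DCA) minimizes this majorant [1], and the method of Kanzow and Neder applies bundle iterations to it until the first serious step [7]. The aggregate subgradient method [3] and the augmented subgradient method (ASM-DC) [2] compute search directions from convex combinations of subgradient information about it.

The main result of Bagirov, Hoseini Monjezi and Taheri [2, Theorem 3] is the global convergence of the ASM-DC. Their proof, the only one we know of, has two substantial parts.

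- The inner loop is shown to be finite by a contraction estimate for least-norm vectors [2, Proposition 7]. Estimates of this kind go back to Wolfe [11] and remain in use; see [9, Lemma 4.2].
- The exit test is converted, through Lipschitz constants, into an inclusion involving an ε-subdifferential [2, Theorem 1, Propositions 2 and 8]. Upper semicontinuity of the subdifferential and ε-subdifferential mappings then yields criticality.

In this note both parts are derived from one observation: an augmented subgradient lists the coefficients of an affine function supporting the convex majorant. Equality at the point of support keeps the augmented subgradients of an inner loop a fixed distance apart, so there are finitely many of them. The support inequality itself survives convex combinations and limits, and in the limit it is the definition of a critical point.

The tools are classical. Keeping subgradients apart is the argument used by Hiriart-Urruty and Lemaréchal for the convex bundling mechanism [6, Chap. IX], and similar reasoning underlies the cutting-plane method [5]. Taking limits in subgradient inequalities is customary for the DCA. Our contribution is to show that these tools apply directly to augmented subgradients and replace all the auxiliary results listed above.

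One hypothesis needs comment. The algorithm in [2] is printed with an arbitrary initial radius $\tau_0>0$. However, radii are taken to be at most one in its model [2, Sect. 3.2] and in the proof of [2, Proposition 7]. We state $\tau_0\le1$ explicitly and show that the theorem fails for every $\tau_0>1$.

Section 2 lists the textbook facts we use. Section 3 recalls the method and proves the theorem. Section 4 contains the counterexample and two supplements, none of which is needed for the proof. Section 5 concludes.

## 2 Preliminaries

We write $u^Tv$ for the inner product, $\|\cdot\|$ for the Euclidean norm, and "conv" and "cl" for convex hull and closure. For a convex function $\varphi:\mathbb R^n\to\mathbb R$, let

$$
\partial\varphi(x)=\{\xi\in\mathbb R^n:\ \varphi(x+y)\ge\varphi(x)+\xi^Ty\ \ \forall y\in\mathbb R^n\}.
$$

Such a function is continuous, and its subdifferentials are nonempty and uniformly bounded on bounded sets [10, Corollary 10.1.1, Theorems 23.4 and 24.7]. A point $x^*$ is *critical* for Problem (1) if $\partial f_1(x^*)\cap\partial f_2(x^*)\neq\emptyset$.

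The least-norm element $\bar w$ of a nonempty compact convex set $D$ satisfies the projection inequality

$$
\bar w^Tw\ge\|\bar w\|^2\qquad\forall w\in D.\tag{2}
$$

## 3 Augmented subgradient method

### 3.1 Augmented subgradients

Fix $x\in\mathbb R^n$ and $\xi_2\in\partial f_2(x)$. An *augmented subgradient generated at the displacement* $z\in\mathbb R^n$ is a vector $w=(\alpha,\xi)\in\mathbb R^{n+1}$ with

$$
\alpha=f_1(x)-f_1(x+z)+\xi_1^Tz,\qquad \xi=\xi_1-\xi_2,\qquad \xi_1\in\partial f_1(x+z).\tag{3}
$$

The subgradient inequality gives $\alpha\ge0$. As in [2, Definition 2], the point $x$ is *$(\tau,\delta)$-critical* if the convex set

$$
D_\tau f(x)=\operatorname{cl}\operatorname{conv}\{(\alpha,\xi_1)\text{ as in (3)}:\ \|z\|\le\tau\}-\big(\{0\}\times\partial f_2(x)\big)
$$

contains a vector of norm at most $\delta$. By definition, this set contains every augmented subgradient generated with $\|z\|\le\tau$.

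### 3.2 The model

We model the increment of $f$ at $x$ by the convex function

$$
g(y)=f_1(x+y)-f_1(x)-\xi_2^Ty.
$$

Since $\xi_2\in\partial f_2(x)$,

$$
f(x+y)-f(x)\le g(y)\qquad\forall y\in\mathbb R^n.\tag{4}
$$

Formula (3) says that $\xi\in\partial g(z)$ and $\alpha=\xi^Tz-g(z)$. In other words,

$$
\xi^Ty-\alpha\le g(y)\qquad\forall y\in\mathbb R^n,\quad\text{with equality at }y=z.\tag{5}
$$

### 3.3 The algorithm

The following is Algorithm 1 of [2] in lighter notation. Its parameters are $c_1,c_3\in(0,1)$, $c_2\in(0,c_1]$ and a tolerance $\theta\ge0$. In iteration $l$, formulas (3)–(5) are used with $x=x_l$ and $\xi_2=\xi_{2l}$. All choices of subgradients are arbitrary.

**Algorithm 1 (ASM-DC)**

**Step 0.** Choose $x_0\in\mathbb R^n$, $\tau_0>0$ and $\delta_0>0$. Put $l=0$.

**Step 1.** Choose $\xi_{2l}\in\partial f_2(x_l)$, generate $w^1$ at $z=0$, and put $k=1$.

**Step 2.** Find the least-norm element $\bar w^k=(\bar\alpha^k,\bar\xi^k)$ of $\operatorname{conv}\{w^1,\dots,w^k\}$. If $\|\bar w^k\|<\delta_l$, go to Step 5.

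**Step 3.** Put $d^k=-\bar\xi^k/\|\bar w^k\|$, so that $\|d^k\|\le1$.

**Step 4.** If

$$
f(x_l+\tau_ld^k)-f(x_l)>-c_1\tau_l\|\bar w^k\|,\tag{6}
$$

generate $w^{k+1}=(\alpha^{k+1},\xi^{k+1})$ at $z=\tau_ld^k$, increase $k$ by one and return to Step 2. Otherwise go to Step 6.

**Step 5.** Stop if $\tau_l\le\theta$ and $\delta_l\le\theta$. Otherwise put $(x_{l+1},\tau_{l+1},\delta_{l+1})=(x_l,c_3\tau_l,c_3\delta_l)$, increase $l$ by one and return to Step 1.

**Step 6.** Let $\sigma_l$ be the largest $\sigma\ge0$ such that

$$
f(x_l+\sigma d^k)-f(x_l)\le-c_2\sigma\|\bar w^k\|.\tag{7}
$$

**Step 7.** Put $(x_{l+1},\tau_{l+1},\delta_{l+1})=(x_l+\sigma_ld^k,\tau_l,\delta_l)$, increase $l$ by one and return to Step 1.

Steps 1–4 form the *inner loop*. We denote the last least-norm vector computed in iteration $l$ by $\bar w_l=(\bar\alpha_l,\bar\xi_l)$, and the set of iterations that reach Step 5 by $J$.

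### 3.4 Global convergence

We treat the inner loop first.

**Proposition 1** *If $\tau_l\le1$, then the inner loop of iteration $l$ is finite.*

*Proof* Suppose it is infinite. Every $w^k$ is generated with $\|z\|\le\tau_l$, so the sequence $\{w^k\}$ is bounded by (3).

Fix $k$ and write the unit vector $e=\bar w^k/\|\bar w^k\|$ as $(a,-d^k)$. Since $a\le1\le1/\tau_l$ and $\alpha^{k+1}\ge0$,

$$
e^Tw^{k+1}\le\frac{\alpha^{k+1}}{\tau_l}-(\xi^{k+1})^Td^k=-\frac{g(\tau_ld^k)}{\tau_l}<c_1\|\bar w^k\|.\tag{8}
$$

Here the equality comes from (5), and the last inequality from (4) and (6). For $i\le k$, on the other hand, (2) gives $e^Tw^i\ge\|\bar w^k\|$. Therefore

$$
\|w^i-w^{k+1}\|\ge e^T(w^i-w^{k+1})>(1-c_1)\|\bar w^k\|\ge(1-c_1)\delta_l.
$$

Thus any two terms of the bounded sequence $\{w^k\}$ are more than $(1-c_1)\delta_l$ apart, contrary to the Bolzano–Weierstrass theorem. □

**Theorem 1** ([2, Theorem 3]) *Let $\mathcal L=\{x: f(x)\le f(x_0)\}$ be bounded, $\theta=0$ and $\tau_0\le1$. Then $J$ is infinite, $\tau_l,\delta_l\to0$, and $x_l$ is $(\tau_l,\delta_l)$-critical for each $l\in J$. The sequence $\{x_l\}_{l\in J}$ is bounded, and all its accumulation points are critical for Problem (1).*

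*Proof* Since $\mathcal L$ is compact, $f$ is bounded below. Hence the closed set of $\sigma\ge0$ satisfying (7) is bounded. It contains $\tau_l$, because Step 6 is entered only when (6) fails and $c_2\le c_1$. So $\sigma_l$ exists and $\sigma_l\ge\tau_l$. By Proposition 1 and $\theta=0$, the algorithm produces an infinite sequence $\{x_l\}\subset\mathcal L$.

An iteration $l\notin J$ lowers $f$ by at least $c_2\tau_l\delta_l$ and leaves $\tau_l,\delta_l$ unchanged. There cannot be infinitely many such iterations in a row. Thus $J$ is infinite and $\tau_l,\delta_l\to0$.

The vector $\bar w_l$ is a convex combination of augmented subgradients generated with $\|z\|\le\tau_l$, so it lies in $D_{\tau_l}f(x_l)$. For $l\in J$ we have $\|\bar w_l\|<\delta_l$, and hence $x_l$ is $(\tau_l,\delta_l)$-critical.

Take the same convex combination of the inequalities (5), and recall that $\xi_{2l}\in\partial f_2(x_l)$. For all $l$ and all $y\in\mathbb R^n$ this gives

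$$
\begin{aligned}
f_1(x_l+y)&\ge f_1(x_l)+\xi_{2l}^Ty+\bar\xi_l^Ty-\bar\alpha_l,\\
f_2(x_l+y)&\ge f_2(x_l)+\xi_{2l}^Ty.
\end{aligned}\tag{9}
$$

Let $x_l\to x^*$ along a subsequence of $J$. Along it $(\bar\alpha_l,\bar\xi_l)\to0$. The vectors $\xi_{2l}$ are bounded, so we may also assume that $\xi_{2l}\to\xi^*$. In the limit, (9) states that $\xi^*\in\partial f_1(x^*)\cap\partial f_2(x^*)$. □

**Remark 1** The proof applies to any step $\sigma_l\ge\tau_l$ satisfying (7), including the doubling rule implemented in [2]. The bound on $\tau_0$ enters only through Proposition 1. Hence for $\tau_0>1$ the conclusions still hold, unless the algorithm stays forever in an inner loop with $\tau_l>1$.

## 4 Complementary results

### 4.1 The bound on the radius is sharp

**Proposition 2** *Let $\tau_0>1$, and let the other parameters have any admissible values. There is a problem of the form (1) with $n=1$ and bounded level sets, and a noncritical starting point, for which the first inner loop is infinite.*

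*Proof* Choose $b>0$ so large that $R=\sqrt{1+(1+b)^2}\le b\tau_0$, and put $M=R\delta_0$. Let

$$
f_1(x)=M\max\{x,\,-1-bx\},\qquad f_2=0,\qquad x_0=0.
$$

The level sets are bounded, and $x_0$ is not critical because $\partial f_1(0)=\{M\}$. At any trial displacement $z\le-1/b$ we have $f(z)\ge0=f(x_0)$. Thus (6) holds there, and (3) yields the vector $M(1,-b)$.

The loop begins with $w^1=M(0,1)$, whose norm exceeds $\delta_0$, and with $d^1=-1$. Since $-\tau_0\le-1/b$, we obtain $w^2=M(1,-b)$. The least-norm element of the segment $[w^1,w^2]$ is

$$
\bar w^2=\frac{M}{R^2}(1+b,\,1),
$$

because this point lies on the segment and is orthogonal to $w^2-w^1$. Its norm is $\delta_0$, so the test in Step 2 fails and $d^2=-1/R$. Now $\tau_0d^2\le-1/b$, whence $w^3=w^2$. The convex hull is unchanged, and the same pass repeats forever. □

### 4.2 The whole sequence of iterates

Theorem 1 concerns the iterates indexed by $J$. To cover the others we adapt an argument used by Kiwiel for gradient sampling [8].

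**Corollary 1** *Under the assumptions of Theorem 1, every accumulation point of $\{x_l\}_{l\ge0}$ is critical.*

*Proof* Suppose that an accumulation point $x^*$ is not critical. The passage to the limit in (9) needs only a subsequence on which $x_l\to x^*$ and $\bar w_l\to0$. Hence there is $r>0$ with $\max\{\|x_l-x^*\|,\|\bar w_l\|\}\ge r$ for all large $l$. Put $\rho_l=\min\{r,\|x_l-x^*\|\}$. For large $l$,

$$
c_2r(\rho_{l+1}-\rho_l)\le f(x_l)-f(x_{l+1}).
$$

Indeed, if $l\in J$ or $\rho_l=r$, the left side is nonpositive. Otherwise $\|\bar w_l\|\ge r$ and $\rho_{l+1}-\rho_l\le\|x_{l+1}-x_l\|\le\sigma_l$, so (7) applies.

Both $f(x_l)$ and $f(x_l)+c_2r\rho_l$ are therefore eventually nonincreasing and bounded below. So $\rho_l$ converges, and its limit is zero because $x^*$ is an accumulation point. Then the whole sequence tends to $x^*$, which is critical by Theorem 1, a contradiction. □

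### 4.3 The number of inner iterations

Proposition 7 of [2] also bounds the length of the inner loop. Theorem 1 needs no such bound, but one follows quickly from (8), and without the logarithmic factor in [2]. Bounds of this order are known for related methods [9, proof of Theorem 4.3], and the telescoping below is familiar from level methods [4].

**Proposition 3** *Let $\tau_l\le1$, and let $K$ bound the norms of the augmented subgradients of iteration $l$. Then Step 3 is executed at most $K^2/((1-c_1)\delta_l)^2$ times in this iteration.*

*Proof* Suppose it is executed $m\ge1$ times, and put $u^k=\bar w^k/\|\bar w^k\|^2$ for $k\le m$. For $k<m$, (2) and (8) give $(u^{k+1}-u^k)^Tw^{k+1}>1-c_1$, and (2) gives $(u^{k+1}-u^k)^Tu^k\ge0$. Hence

$$
\|u^{k+1}\|^2-\|u^k\|^2\ge\|u^{k+1}-u^k\|^2\ge(1-c_1)^2/K^2.
$$

Sum over $k<m$ and use $\|u^1\|\ge1/K$ and $\|u^m\|\le1/\delta_l$. □

## 5 Conclusions

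For a bounded initial level set, zero tolerance and $\tau_0\le1$, the convergence theorem for the ASM-DC follows from the model relations (4) and (5), the projection inequality (2) and compactness. The equality in (5) ends the inner loop, and the inequality in (5) gives criticality. Under these assumptions all accumulation points of the iterates are critical, and the restriction on $\tau_0$ cannot be weakened.
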